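# Which Bayesian Link Analysis Algorithms Are Stable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian link analysis algorithm postulates a probability $p(h,a)$ that a hub of type $h$ links to a page of authority $a$, and ranks pages by posterior mean authority. We study all such algorithms in which the parameters range over compact connected sets, the priors have full support, and $p$ is smooth and increasing in $a$ and depends on $h$ at every $a$. We prove that such an algorithm is rank stable if and only if it ranks exactly by in-degree, and that this happens only for the Rasch model. Stability of the weights forces the additive form $p=F(u(h)+v(a))$. When the input may have unobserved entries, a model is stable for some priors if and only if it is additive with $F$ and $1-F$ log-concave. We also answer the question of Borodin, Roberts, Rosenthal and Tsaparas about their two algorithms, whose parameters are unbounded. Their Bayesian algorithm is neither stable nor rank stable, while their Simplified Bayesian algorithm is both.

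**Keywords:** link analysis, hubs, authorities, Bayesian, stability, Rasch model, phase transition.

## 1 Introduction

The purpose of link analysis is to improve on counting links. Kleinberg's algorithm [13] does so by learning which hubs deserve attention, but a few links can overturn its output. The in-degree has no such weakness, but it treats all hubs alike. It is natural to ask whether a statistical model of linking can combine the two virtues. The Bayesian approach looks promising, because a posterior mean averages over competing explanations of the graph.

Borodin, Roberts, Rosenthal and Tsaparas [3] introduced two Bayesian algorithms, together with formal notions of stability and similarity. In their experiments one algorithm leaned towards Kleinberg's, while the other nearly reproduced the in-degree. They asked whether either is stable in any sense, which natural algorithms are rank similar, and whether further algorithms admit axiomatic characterizations.

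We answer the first question, and treat the other two for a nonparametric class of algorithms. The hub parameter may have any dimension. We assume compact connected parameter sets, priors of full support, and the regularity conditions of Definition 1. Within this class, rank stability *alone* forces the in-degree ranking on every graph. Stability of the weights leaves some room, but it forces each hub to be described by a single number, which is added to a transformed authority. No choice of priors can repair a model that fails these conditions.

The main argument is topological. For any non-additive model we build a path of graphs along which the posterior must strongly prefer one half of the pages to the other. The path ends at the mirror image of its starting point, so the preference must reverse. We show that a bounded number of link changes then suffices to reverse it.

## 2 Previous Work

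### 2.1 The Two Bayesian Algorithms

Let $G$ be a directed graph on $N$ nodes, with link set $E$, adjacency matrix $A$ and in-degrees $d_j$. Self-links are allowed. Every node has hub parameters and an authority parameter, and given these the $N^2$ entries of $A$ are independent. The *Bayesian* and *Simplified Bayesian* algorithms of [3] use, respectively,

$$\mathbf P(i\to j)=\frac{\exp(h_ia_j+e_i)}{1+\exp(h_ia_j+e_i)}\qquad\text{and}\qquad \mathbf P(i\to j)=\frac{h_ia_j}{1+h_ia_j}.$$

The priors are independent, with $h_i,a_j\sim\mathrm{Exp}(1)$ and $e_i\sim N(\mu,\sigma^2)$. The output is the vector $\hat a(G)$ of posterior means of the $a_j$.

### 2.2 Stability and Similarity

We use the definitions of [3]. Let $d_1$ be the $L_1$ distance, and let

$$d_r(w,w')=\tfrac1N\,\#\{(j,k): w_j<w_k,\ w'_j>w'_k\}.$$

Consider pairs $G,G'$ that differ in at most $k$ entries, with outputs $w,w'$. An algorithm is *rank stable* if, for every fixed $k$, $d_r(w,w')=o(N)$ uniformly over such pairs. With outputs normalized in $L_q$, it is *stable* if, in the same sense,

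$$\min_{\gamma_1,\gamma_2\ge1}d_1(\gamma_1w,\gamma_2w')=o(N^{1-1/q}).$$

Stability for $q=1$ implies stability for all $q$ [3, Theorem 5]. Our positive and negative results hold for every $1\le q\le\infty$.

Two algorithms are *rank similar* if the $d_r$ distance between their outputs is $o(N)$ uniformly over graphs. An algorithm is *rank local* if no change reverses the strict order of two nodes whose in-links it leaves alone. The pSALSA algorithm assigns weights proportional to in-degree.

Kleinberg's algorithm and SALSA are unstable [3]. Lempel and Moran [14] proved rank instability results on authority-connected graphs. Positive results are known under spectral assumptions [16] and on random graphs [5]. The closest result to ours is Theorem 9 of [3]: strict rank locality, monotonicity and label independence force agreement with pSALSA. That theorem is model-free, but it assumes that distant links have no effect at all on the order. Rank stability allows each link to reverse $o(N^2)$ pairs.

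### 2.3 Related Results in Statistics

The Simplified Bayesian model is the Rasch model of item response theory, and the Bayesian model is the two-parameter logistic model. The Rasch model is classically characterized by sufficiency of the raw score (see Andersen [1]), and the easy direction of our Theorem 1 rests on this sufficiency. Zwitser and Maris [18] study an ordinal version. These works start from a requirement on the raw score, whereas we derive the raw-score ranking from stability.

Log-concave links are a classical source of concave likelihoods [17]. Fageot et al. [7] prove Lipschitz bounds for posterior modes in generalized Bradley–Terry models. Ellis [6] uses topology to prove the existence of singularities in other data-analytic methods. Our use of the cut norm is in the spirit of Chatterjee and Diaconis [4]. We know of no earlier result that determines the form of a model from the stability of its posterior mean.

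### 2.4 Three Standard Inequalities

*The FKG inequality* [8, 11]. If a density on $\mathbf R^n$ or $\{\pm1\}^n$ satisfies $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$, then non-decreasing square-integrable functions have non-negative covariance.

*Griffiths' inequality* [9, 12]. Consider a law on $\{\pm1\}^n$ proportional to $\exp(\sum J_{kl}\sigma_k\sigma_l+\sum B_k\sigma_k)$ with all $J_{kl},B_k\ge0$. Each $\mathbf E\sigma_k$ is non-decreasing in every coefficient. Such a law also satisfies the FKG condition.

*Grünbaum's inequality* [10, 15]. A real random variable with a log-concave density is at least its mean with probability at least $1/e$. This applies to differences of independent log-concave variables, which are again log-concave.

## 3 A General Bayesian Algorithm

**Definition 1** *Let $\mathcal H$ be a compact connected metric space, and let $\mathcal A=[a_{\min},a_{\max}]$ with $0<a_{\min}<a_{\max}$. A* link model *is a function $p:\mathcal H\times\mathcal A\to(0,1)$ such that $p$, $\partial_ap$ and $\partial_a^2p$ are jointly continuous, $\partial_ap>0$, and $p(\cdot,a)$ is non-constant for every $a$. Hub types with the same curve $p(h,\cdot)$ are identified.*

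By *priors* we mean two probability measures of full support, on $\mathcal H$ and on $\mathcal A$, that do not depend on $N$. The parameters $h_i$ and $a_j$ are drawn independently from them, and $i$ links to $j$ with probability $p(h_i,a_j)$. We write $\pi_G$ for the posterior and $\hat a(G)$ for the posterior mean of $(a_1,\dots,a_N)$. Put $\theta=\log(p/(1-p))$, and let $\theta_a,\theta_{aa}$ be its derivatives in $a$.

**Definition 2** *A link model is* additive *if $p(h,a)=F(u(h)+v(a))$, where $u$ is continuous and $F,v$ are $C^2$ with positive derivatives. It is* log-concave additive *if this holds with $F$ and $1-F$ log-concave. It is a* Rasch model *if $\theta(h,a)=u(h)+v(a)$.*

For an additive model, $U=u(\mathcal H)$ and $V=v(\mathcal A)$ are compact intervals of positive length, and $F$ is considered on $U+V$. We write $u_i=u(h_i)$, $v_j=v(a_j)$ and $\Theta=\log(F/(1-F))$.

In a *partial graph*, each entry is a link, a non-link, or unobserved. Unobserved entries contribute no factor to the likelihood, and a change may alter entries among all three values. The word "graph" by itself means that all entries are observed.

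**Theorem 1** *For every link model and all priors, the following are equivalent.*

*(a) The algorithm is rank stable.*

*(b) The algorithm is rank local.*

*(c) The algorithm is rank similar to pSALSA.*

*(d) In every graph, $\hat a_j>\hat a_k$ if and only if $d_j>d_k$.*

*(e) The model is a Rasch model.*

**Theorem 2** *Let $p$ be a link model.*

*(a) If $p$ is not additive, the algorithm is unstable on graphs for all priors.*

*(b) Suppose $p$ is log-concave additive, and the prior densities of $u(h)$ on $U$ and of $v(a)$ on $V$ each have the form $e^{-\Phi}$, with $\Phi\in C^2$ and $\Phi''>0$. Then changing one entry of a partial graph moves $\hat a$ by $O(1)$ in $L_1$, uniformly in $N$.*

*(c) There are priors that make the algorithm stable on partial graphs if and only if $p$ is log-concave additive.*

The algorithms of Section 2.1 have unbounded parameters and need separate arguments.

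**Theorem 3** *For all $\mu$ and all $\sigma>0$, the Bayesian algorithm is neither stable nor rank stable. The Simplified Bayesian algorithm ranks exactly by in-degree, and is stable and rank stable. Changing $k$ entries moves its $L_1$-normalized output by at most $4k/(\sqrt{N+|E|}-1)$, for $N\ge2$.*

For example, take $\mathcal H=\mathcal A=[1,2]$. The model $p=1-e^{-ha}$ is log-concave additive but not Rasch. With suitable priors it gives a stable algorithm that is not rank similar to pSALSA.

On the other hand, $\theta=h+a+\epsilon h^2a^2$ is not additive for any $\epsilon>0$, since $\partial_h\theta/\partial_a\theta$ is not a function of $h$ times a function of $a$. Thus an arbitrarily small perturbation of a Rasch model can destroy both kinds of stability for all priors.

## 4 Competing Phases

Encode a partial graph $G$ by the indicator matrices of its links and of its non-links. For any pair $W=(W^1,W^0)$ of $N\times N$ matrices with entries in $[0,1]$, and any parameter configuration $\omega$, let

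$$K_W(\omega)=-\frac1{N^2}\sum_{i,j}\Big[W^1_{ij}\log p(h_i,a_j)+W^0_{ij}\log(1-p(h_i,a_j))\Big].$$

The density of $\pi_G$ with respect to the prior is proportional to $e^{-N^2K_G}$. The cut norm of a matrix $M$ is $N^{-2}\max_{S,T}|\sum_{S\times T}M_{ij}|$. For a pair, $\|\cdot\|_\square$ is the sum of the two cut norms.

**Lemma 1** *For every $\epsilon>0$ there is $\delta>0$ such that, for all large $N$, $\|G-W\|_\square\le\delta$ implies*
$$\pi_G(K_W>\min K_W+\epsilon)\le e^{-\epsilon N^2/5}.$$

**Proof:** Partition each of $\mathcal H$ and $\mathcal A$ into at most $m$ cells, so that $\log p$ and $\log(1-p)$ vary by at most $\epsilon/16$ on each product of cells. Grouping nodes by cell gives $|K_G-K_W|\le\epsilon/8+O(m^2\delta)\le\epsilon/4$ for small $\delta$.

Around a minimizer of $K_W$, take a product of balls on which $K_W\le\min K_W+\epsilon/4$. Their radius can be chosen independently of $N$ and $W$. By compactness and full support, this product has prior mass at least $c^{2N}$ for some $c>0$. Hence the probability in question is at most $c^{-2N}e^{-\epsilon N^2/4}$. □

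A *table* $w$ consists of positive numbers $w^1_{s\sigma},w^0_{s\sigma}$, for $s\in\{1,2\}$ and $\sigma\in\{+,-\}$, with $w^1_{s\sigma}+w^0_{s\sigma}\le1$. It is *complete* if all four sums equal 1. Its loss is

$$k_w(h_1,h_2,a_+,a_-)=-\frac14\sum_{s,\sigma}\Big[w^1_{s\sigma}\log p(h_s,a_\sigma)+w^0_{s\sigma}\log(1-p(h_s,a_\sigma))\Big].$$

A *mirror image* of $w$ is obtained by exchanging $+$ with $-$, and possibly also 1 with 2.

**Definition 3** *A table is* decisive *if every minimizer of its loss has $a_+\ne a_-$, and no two distinct minimizers have the same $(h_1,h_2)$.*

**Proposition 1** *Suppose a continuous path of decisive tables $w(t)$, $0\le t\le1$, joins a table to a mirror image. Then, for all priors, the algorithm is neither stable nor rank stable on partial graphs. If the tables are complete, this holds on graphs, and the algorithm is not rank similar to pSALSA.*

**Proof:** Let $N$ be divisible by 4. Split the nodes into halves $P_1,P_2$, and also into halves $X_+,X_-$, so that the four intersections have equal size. Let $W(t)$ equal $w_{s\sigma}(t)$ on $P_s\times X_\sigma$. Below, a *pair* is an element of $X_+\times X_-$.

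By compactness there is $\eta>0$ such that $|a_+-a_-|\ge2\eta$ at all minimizers, for all $t$. Let $b=\min\theta_a>0$, and let $B$ bound both $|\log p|$ and $|\log(1-p)|$. Put

$$\kappa=\frac{e^{-2B}}3,\qquad \zeta=\frac{\eta}{16(\eta+a_{\max})}.$$

Choose an integer $r$ with $4e^{-b\eta r}\le\kappa\zeta$. Then choose $0<\beta\le\zeta$ with $2r\beta e^{2Br}\le\kappa/2$. Define the disjoint events

$$\Omega_\pm=\{\pm(a_j-a_k)\ge\eta\ \text{ for all but at most a fraction }\beta\text{ of the pairs }(j,k)\}.$$

*Step 1: there are only two phases.* We claim that for some $\epsilon>0$, independent of $N$ and $t$, every $\omega$ with $K_{W(t)}(\omega)\le\min K_{W(t)}+\epsilon$ lies in $\Omega_+\cup\Omega_-$.

The quantity $K_{W(t)}$ is the average of $k_{w(t)}(h_i,h_{i'},a_j,a_k)$ over $P_1\times P_2\times X_+\times X_-$. So $\min K_{W(t)}=\min k_{w(t)}$. Moreover, for such an $\omega$ there are hubs $i,i'$ for which the average over pairs is at most $\min k_{w(t)}+\epsilon$.

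If the claim fails, take counterexamples with $\epsilon\to0$. Pass to a subsequence along which $t$, the two hub types, and the empirical law of $(a_j,a_k)$ converge. The limit law is supported on minimizers with the same hub types. By decisiveness it is a point mass, at a point with $|a_+-a_-|\ge2\eta$. The counterexamples therefore eventually lie in $\Omega_+\cup\Omega_-$, a contradiction.

*Step 2: a balanced graph.* Take $\delta$ from Lemma 1. Choose $0=t_0<\dots<t_m=1$, independent of $N$, with $\|W(t_l)-W(t_{l+1})\|_\square\le\delta/2$. For $l<m$, sample $G_l$ with independent entries according to $W(t_l)$. Let $G_m$ be the image of $G_0$ under a node permutation that realizes the mirror operation.

By Hoeffding's inequality and a union bound, $\|G_l-W(t_l)\|_\square=o(1)$ for all $l$ with high probability. Call two columns *generic* if they contain different numbers of links, and each has a link in some row where the other has a non-link. Two independently sampled columns are generic with probability $1-o(1)$. So we can fix an outcome in which the cut bounds hold, and all but $o(N^2)$ choices of two columns from $G_0,\dots,G_m$ are generic.

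Transform each $G_l$ into $G_{l+1}$ one entry at a time, column by column. Every intermediate partial graph is within $\delta/2+o(1)$ of $W(t_l)$, and has only $o(N^2)$ non-generic pairs. Its posterior gives $\Omega_+\cup\Omega_-$ mass at least $1-e^{-\epsilon N^2/5}$.

The ratio $\pi(\Omega_+)/\pi(\Omega_-)$ takes reciprocal values at $G_0$ and $G_m$. It changes by a factor of at most $e^{2B}$ per step. Thus some $G$ along the way satisfies

$$\pi_G(\Omega_+)\ge\kappa,\qquad\pi_G(\Omega_-)\ge\kappa .$$

*Step 3: tipping the balance.* Choose $r$ pairs $(j_l,k_l)$ independently and uniformly. Let $R_\pm$ be the part of $\Omega_\pm$ on which all $r$ pairs satisfy $\pm(a_{j_l}-a_{k_l})\ge\eta$. The expected posterior mass outside $R_+\cup R_-$ is at most $r\beta+o(1)$. By Markov's inequality we can fix disjoint generic pairs for which this mass is at most $2r\beta$.

For each $l$, take a hub $i_l$ with a link to $k_l$ and a non-link to $j_l$, and exchange these two entries. Call the result $G^+$. The likelihood has been multiplied by

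$$\exp\sum_{l=1}^r\big[\theta(h_{i_l},a_{j_l})-\theta(h_{i_l},a_{k_l})\big].$$

This factor is at least $e^{b\eta r}$ on $R_+$, at most 1 on $R_-$, and at most $e^{2Br}$ everywhere. Therefore

$$\pi_{G^+}(\Omega_+^c)\le\frac{1+2r\beta e^{2Br}}{(\kappa-2r\beta)e^{b\eta r}}\le\zeta .$$

The average over pairs of $\pi_{G^+}(a_j-a_k<\eta)$ is then at most $2\zeta$. For at least three quarters of the pairs this probability is at most $8\zeta$, and for these

$$\hat a_j(G^+)-\hat a_k(G^+)\ge\eta-8\zeta(\eta+a_{\max})=\eta/2 .$$

Moving links in the opposite direction gives $G^-$, with the opposite conclusion. So $G^+$ and $G^-$ differ in at most $4r$ entries, while at least $N^2/8$ pairs are reversed with margin $\eta/2$ on both sides. This is rank instability.

Let $y,y'$ be the two outputs, normalized in $L_q$ and scaled by any $\gamma_1,\gamma_2\ge1$. Each reversed pair satisfies $|y_j-y_j'|+|y_k-y_k'|\ge\eta/(a_{\max}N^{1/q})$. Each node lies in $N/2$ pairs, so $d_1(y,y')\ge\eta N^{1-1/q}/(4a_{\max})$. This is instability.

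Finally, complete tables produce no unobserved entries. All but $o(N^2)$ of the reversed pairs have distinct in-degrees, which are the same in $G^+$ and $G^-$. Each such pair is ordered against pSALSA in one of the two graphs. □

**Remark:** On the balanced graph $G$, consider any Markov chain with stationary law $\pi_G$ that updates one node at a time, as the Metropolis algorithm of [3] does. It cannot step directly from $\Omega_+$ to $\Omega_-$. Started from $\pi_G(\cdot\mid\Omega_+)$, it leaves $\Omega_+$ within $T$ steps with probability at most $Te^{-\epsilon N^2/5}/\kappa$. Its mixing time is therefore $e^{\Omega(N^2)}$.

## 5 Additivity

The next lemma is a version of the classical separability criterion of nomography. We give a proof because $\mathcal H$ has no differentiable structure.

**Lemma 2** *Suppose that whenever $\theta(h_s,a)=\theta(h_s',a')$ for $s=1,2$, the vectors*
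$$\big(\theta_a(h_1,a),\theta_a(h_2,a)\big)\quad\text{and}\quad\big(\theta_a(h_1',a'),\theta_a(h_2',a')\big)\tag{1}$$
*are proportional. Then the link model is additive.*

**Proof:** Taking $a=a'$ and $h_2=h_2'$ shows that $\theta_a(h,a)=S(\theta(h,a),a)$ for some positive function $S$. By compactness $S$ is continuous.

The sets $I_a=\theta(\mathcal H,a)$ are intervals of positive length, and their endpoints increase continuously with $a$. The hypothesis says that $S(c,a)/S(c,a')$ does not depend on $c\in I_a\cap I_{a'}$.

Divide $\mathcal A$ into finitely many closed subintervals, so short that on the $k$th all the $I_a$ contain a common point $c_k$. Let $g$ be a positive continuous function that is proportional to $S(c_k,\cdot)$ on the $k$th subinterval. For fixed $c$, the set $\{a:c\in I_a\}$ is an interval. The function $S(c,a)/g(a)$ is constant on its intersection with each subinterval, and hence on all of it. Thus

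$$\theta_a=f(\theta)\,g(a),$$

where $f$ is positive and, by compactness, continuous.

Let $v$ be a primitive of $g$, and let $\Theta$ be the inverse of a primitive of $1/f$. Then $\Theta^{-1}(\theta(h,a))-v(a)$ does not depend on $a$. Calling it $u(h)$, we have $\theta=\Theta(u+v)$.

It remains to check that $\Theta$ and $v$ are $C^2$. In the coordinates $(u,v)\in U\times V$ we have $\log\theta_a=\log\Theta'(u+v)+\chi(v)$, where $\chi(v(a))=\log g(a)$. The left side has a jointly continuous derivative in $v$. The average of $\log\Theta'(u+v)$ over $u\in U$ is $C^1$ in $v$, so averaging shows that $\chi$ is $C^1$. Then $\log\Theta'$ is $C^1$ as well. □

**Proposition 2** *If a link model is not additive then, for all priors, the algorithm is neither stable, nor rank stable, nor rank similar to pSALSA.*

**Proof:** By Lemma 2 there are values $c_s=p(h_s,a)=p(h_s',a')$, $s=1,2$, for which the vectors (1) are linearly independent. Let $e(t)=(\cos\pi t,\sin\pi t)$. For small $\lambda>0$, define complete tables by

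$$w^1_{s\sigma}(t)=c_s+\sigma\lambda e_s(t).$$

Then $w(1)$ is a mirror image of $w(0)$. By Proposition 1 it suffices to show that every $w(t)$ is decisive. For hub types $x_1,x_2$ we have

$$k_{w(t)}(x_1,x_2,a_+,a_-)=k^0(x_1,x_2,a_+,a_-)-\frac\lambda4\sum_se_s(t)\big[\theta(x_s,a_+)-\theta(x_s,a_-)\big],$$

where $k^0$ is the loss for $\lambda=0$. Its minimum $k_*$ is attained exactly when $p(x_s,a_\sigma)=c_s$ for all $s,\sigma$.

If $a_+=a_-$, the loss is at least $k_*$. However, $e(t)$ cannot be orthogonal to both vectors (1). Say it is not orthogonal to the first. Starting from $(h_1,h_2,a,a)$, move one authority value a small distance $y$ within $\mathcal A$. By choosing which one to move, we can give $a_+-a_-$ either sign. With the right sign, the second term decreases by a positive multiple of $y$, while $k^0$ increases by $O(y^2)$. So the minimum is below $k_*$, and no minimizer has $a_+=a_-$.

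At any minimizer $k^0\le k_*+O(\lambda)$, so $|p(x_s,a_\sigma)-c_s|=O(\sqrt\lambda)$ by Pinsker's inequality. Suppose two minimizers have the same hub types and different values of $a_\sigma$. Since $p$ is increasing in $a$, the same estimate holds on the segment between these values. On that segment, for small $\lambda$ and all $t$,

$$\frac{\partial^2k_{w(t)}}{\partial a_\sigma^2}=\frac14\sum_s\Big[p(1-p)\theta_a^2+(p-w^1_{s\sigma})\theta_{aa}\Big]>0 .$$

For fixed hub types the loss is a function of $a_+$ plus a function of $a_-$. So both ends of the segment minimize a strictly convex function on it, which is impossible. □

## 6 Rank Stability and Rank Similarity

We will use the following identity, obtained by conditioning on the unordered pair $\{a_j,a_k\}$ and on all other parameters. If exchanging $a_j$ and $a_k$ divides the likelihood by $e^{D}$, then

$$\hat a_j-\hat a_k=\mathbf E\big[(a_j-a_k)\tanh(D/2)\big].\tag{2}$$

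In the next two lemmas the model is additive and the priors are arbitrary. Let $\bar u,\bar v$ be the averages of the $u_i$ and of the $v_j$. Let $\Pi(z)$ be the point of the interval $U+\bar v$ nearest to $z$. The *density* of a row or column is its fraction of links.

**Lemma 3** *Fix $z_0\in U+V$ and $\xi>0$. There are $\delta,c>0$ such that the following holds for large $N$. Suppose a graph is within cut distance $\delta$ of the constant pair $(F(z_0),1-F(z_0))$. Suppose column $j$ has density within $\delta$ of $F(z_0)$, and row $i$ has density within $\delta$ of $F(z)$, where $z\in U+V$. Then, with posterior probability at least $1-e^{-cN}$,*
$$|\bar u+\bar v-z_0|\le\xi,\qquad|v_j-\bar v|\le\xi,\qquad|u_i+\bar v-\Pi(z)|\le\xi .$$

**Proof:** Let $D_z(y)$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathrm{Bernoulli}(F(z))\,\|\,\mathrm{Bernoulli}(F(y)))$. Then $D_z'(y)=(F(y)-F(z))\Theta'(y)$. Consequently, if $y_*$ is the point nearest to $z$ in a closed subinterval of $U+V$, then on that subinterval

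$$D_z(y)-D_z(y_*)\ge c_0(y-y_*)^2,\tag{3}$$

where $c_0>0$ depends only on $F$.

Fix a small $\epsilon>0$, and let $\delta\le\epsilon$ be small enough for Lemma 1. By that lemma and (3), outside an event of probability $e^{-\Omega(N^2)}$,

$$(\bar u+\bar v-z_0)^2+\operatorname{var}(u)+\operatorname{var}(v)=N^{-2}\sum_{k,l}(u_k+v_l-z_0)^2\le\epsilon^2,$$

where var denotes empirical variance.

Condition on authority parameters with $\operatorname{var}(v)\le\epsilon^2$. The density of $u_i$ with respect to its prior is proportional to $\exp(-N[D_z(u_i+\bar v)+O(\epsilon)])$. Compare with an interval of length $\epsilon$ at the minimizer of $D_z(\cdot+\bar v)$, whose prior mass is bounded below. If $\epsilon$ is small relative to $\xi^2$, then (3) gives $|u_i+\bar v-\Pi(z)|\le\xi$ outside probability $e^{-\Omega(N)}$.

The same argument for column $j$ puts $\bar u+v_j$ within $\xi/2$ of the point of $\bar u+V$ nearest to $z_0$. That point is within $\epsilon$ of $\bar u+\bar v$. □

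**Lemma 4** *Uniformly over graphs and over $i\ne i'$, $j\ne j'$,*
$$\mathbf E\big[(u_i-u_{i'})^2(v_j-v_{j'})^2\big]\ge e^{-o(N)}.$$

**Proof:** The log-likelihood is $CN$-Lipschitz in each $u_i$ and each $v_j$. Fix a small $\xi>0$ and condition on everything except $u_i$. The interval $U$ contains an interval of length $\xi$ whose points are at distance between $\xi$ and $2\xi$ from $u_{i'}$. Comparing it with $(u_{i'}-\xi,u_{i'}+\xi)$ shows that $|u_i-u_{i'}|\ge\xi$ has conditional probability at least $c(\xi)e^{-3C\xi N}$.

The same holds for $v_j$. So the expectation is at least $\xi^4c(\xi)^2e^{-6C\xi N}$, and $\xi$ is arbitrary. □

**Proposition 3** *If a link model is additive but not Rasch then, for all priors, the algorithm is neither rank stable nor rank similar to pSALSA.*

**Proof:** The function $\Theta$ is not affine. Choose $z_0$, $0<\rho\le|U|/2$, $s\in\{\pm1\}$ and $c_1>0$ such that $s\Theta''\ge c_1$ on $[z_0-2\rho,z_0+2\rho]\subseteq U+V$. Take $\delta<1$ and $c$ from Lemma 3 with $\xi=\rho/10$.

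We use two graphs of the following kind. There is a bounded number of special hubs, each with a target $z$. Draw links independently, with probability $F(z)$ in a special row and $F(z_0)$ in the other rows. Choose disjoint sets $X,Y$ of $\lfloor\delta N/5\rfloor$ nodes each, and overwrite all their columns with copies of one column.

With high probability, the hypotheses of Lemma 3 then hold for all special rows and all columns. This remains true however the special rows are filled in on $X\cup Y$, and after a bounded number of further changes. Match each $j\in X$ with a node $j'\in Y$.

*Rank instability.* Take two special hubs, 1 and 2, with target $z_0$ and identical rows outside $X\cup Y$. Within $X\cup Y$, hub 1 links exactly to $X$ and hub 2 exactly to $Y$. Choose $k\notin X\cup Y$ to which neither links, and add the link $1\to k$.

Condition on the unordered pairs $\{u_1,u_2\}$ and $\{v_j,v_{j'}\}$, $j\in X$, and on all other parameters. What remains are the signs $\tau$ of $u_1-u_2$ and $\sigma_j$ of $v_j-v_{j'}$, with ties broken by fair coins. Their law is proportional to $\exp(\sum_jJ_j\tau\sigma_j+B\tau)$, where

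$$2J_j=\int_{u^-}^{u^+}\!\!\int_{v_j^-}^{v_j^+}\Theta''(u+v)\,dv\,du,\qquad 2B=\Theta(u^++v_k)-\Theta(u^-+v_k).$$

Here the superscripts denote the larger and smaller member of a pair. Summing out the $\sigma_j$ gives a factor that does not depend on $\tau$. Hence $\sigma_j$ has conditional mean $\tanh J_j\tanh B$, and

$$\hat a_j-\hat a_{j'}=\mathbf E\big[\,|a_j-a_{j'}|\tanh J_j\tanh B\,\big].$$

Both $J_j$ and $B$ are bounded, and $2B\ge(\min\Theta')|u_1-u_2|$. By Lemma 3, outside probability $2e^{-cN}$ all arguments of $\Theta''$ above are within $3\xi$ of $z_0$. In that case $2sJ_j\ge c_1|u_1-u_2||v_j-v_{j'}|$. Therefore, by Lemma 4,

$$s(\hat a_j-\hat a_{j'})\ge c_2\,\mathbf E\big[(u_1-u_2)^2(v_j-v_{j'})^2\big]-O(e^{-cN})>0$$

for some $c_2>0$ and all large $N$.

All nodes of $X$ have equal weight, as do all nodes of $Y$. By symmetry, replacing $1\to k$ with $2\to k$ reverses their strict order. So changing two entries reverses $\Omega(N^2)$ pairs.

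*Rank dissimilarity.* Fix $m$ with $mc_1\rho/2\ge1+\max\Theta'$. Take a set $P$ of $m$ special hubs with target $z_0+s\rho$, and a set $Q$ of $m+1$ special hubs with target $z_0-s\rho$. Within $X\cup Y$, the hubs of $P$ link exactly to $X$, and those of $Q$ exactly to $Y$. Then pSALSA places $Y$ strictly above $X$.

Identity (2) holds for $j,j'$ with $D=\Psi(v_j)-\Psi(v_{j'})$, where

$$\Psi(v)=\sum_{i\in P}\Theta(u_i+v)-\sum_{i\in Q}\Theta(u_i+v).$$

Suppose the conclusions of Lemma 3 hold for these rows and columns. The interval $U+\bar v$ has length at least $2\rho$ and contains a point within $\xi$ of $z_0$. So its intersection with $[z_0-\rho,z_0+\rho]$ has length at least $\rho-\xi$, and has endpoints $\Pi(z_0\pm\rho)$. For $v$ between $v_j$ and $v_{j'}$, each $u_i+v$ is within $2\xi$ of the corresponding endpoint. Hence

$$\Psi'(v)\ge mc_1(\rho-5\xi)-\max\Theta'\ge1 .$$

It follows that $\hat a_j-\hat a_{j'}\ge c_3\mathbf E(v_j-v_{j'})^2-O(e^{-cN})$ for some $c_3>0$. This is positive by Lemma 4. So the algorithm places $X$ strictly above $Y$. □

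**Proof of Theorem 1:** In a Rasch model, (2) holds with $D=(d_j-d_k)(v_j-v_k)$. Since $v$ is strictly increasing and $a_j\neq a_k$ with positive probability, (e) implies (d). Clearly (d) implies (b) and (c). Next, (b) implies (a), because only $O(kN)$ pairs contain a node affected by a change of $k$ entries. By Propositions 2 and 3, each of (a) and (c) implies (e). □

## 7 Stability

An additive likelihood is unchanged when a constant is added to all $v_j$ and subtracted from all $u_i$. We combine this invariance with the FKG inequality, a technique familiar from Ward identities in statistical mechanics.

**Lemma 5** *Let $x\in\mathbf R^n$ have density proportional to*
$$\exp\Big(-\sum_k\Phi_k(x_k)-\sum_{k,l}\psi_{kl}(x_k-x_l)\Big),$$
*where all $\Phi_k$ and $\psi_{kl}$ are convex and $C^1$. Let $g_k$ be functions such that $g_k$ and $\Phi_k'-g_k$ are non-decreasing. Assume that $x_k$, $g_k(x_k)$ and $\Phi_k'(x_k)$ are square-integrable. If $T$ is an $L$-Lipschitz function of $x_j-x_i$, then*
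$$\sum_k|\operatorname{Cov}(g_k(x_k),T)|\le2L .$$

**Proof:** Convexity of the $\psi_{kl}$ gives the FKG condition. The functions $L(x_i+x_j)\pm T$ are non-decreasing, so

$$|\operatorname{Cov}(g_k(x_k),T)|\le L\operatorname{Cov}(g_k(x_k),x_i+x_j)\le L\operatorname{Cov}(\Phi_k'(x_k),x_i+x_j).$$

Integrate by parts in the direction $(1,\dots,1)$, along which the $\psi$ terms are constant. This gives

$$\mathbf E\sum_k\Phi_k'(x_k)=0,\qquad\mathbf E\Big[x_l\sum_k\Phi_k'(x_k)\Big]=1\quad\text{for every }l.\tag{4}$$

Summing the previous inequality over $k$ completes the proof. □

**Proof of Theorem 2:** Part (a) is contained in Proposition 2.

For (b), use the $2N$ coordinates $-u_i$ and $v_j$. Each entry contributes a convex Lipschitz function $\psi$ of the difference $u_i+v_j$, namely $-\log F$, $-\log(1-F)$ or 0. Extend these functions to $\mathbf R$ by their tangent lines. Extend each prior potential to $\mathbf R$ quadratically, so that $\Phi''\ge\lambda>0$ everywhere, and add $M$ times the squared distance to its original interval.

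Extend $v^{-1}$ by constants. Put $g_k=\lambda(\min v')\,v^{-1}$ for authority coordinates and $g_k=0$ for hub coordinates. Each $g_k$ is non-decreasing and $\lambda$-Lipschitz, so Lemma 5 applies.

To change an entry from $\psi$ to $\tilde\psi$, interpolate along $(1-t)\psi+t\tilde\psi$. Then $d\hat a_k/dt=\operatorname{Cov}(a_k,\psi-\tilde\psi)$. Lemma 5 bounds $\|d\hat a/dt\|_1$ by a constant independent of $N$, $t$ and $M$. Integrating over $t$ and letting $M\to\infty$ proves (b), by dominated convergence.

For (c), suppose first that $p$ is log-concave additive. The map $u$ is injective by our identification of hub types, so truncated Gaussians on $U$ and $V$ define priors as in (b). Since $\|\hat a\|_1\ge Na_{\min}$, a change of $k$ entries moves the $L_1$-normalized output by $O(k/N)$.

For the converse, by (a) we may assume that $p$ is additive and that $F$ or $1-F$ is not log-concave. Then there are $\chi\in(0,1)$ and an interior point $z_0$ of $U+V$ such that

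$$\Lambda=\chi\log F+(1-\chi)\log(1-F)\quad\text{satisfies}\quad\Lambda''(z_0)>0 .$$

For small $\lambda>0$, consider the table with $(F(z_0),1-F(z_0))$ in cells $(1,+)$ and $(2,-)$, and $(\lambda\chi,\lambda(1-\chi))$ in the other two cells. It is its own mirror image. Up to an additive constant, four times its loss is

$$D_{z_0}(u_1+v_+)+D_{z_0}(u_2+v_-)-\lambda\Lambda(u_1+v_-)-\lambda\Lambda(u_2+v_+).$$

When $v_+=v_-$, this is at least $-2\lambda\Lambda(z_0)-O(\lambda^2)$, by (3). Now write $z_0=u_0+v_0$ with $u_0,v_0$ interior, and fix a small $y>0$. Take

$$u_1=u_0+y,\qquad u_2=u_0-y,\qquad v_\pm=v_0\mp y .$$

The value is $-\lambda[\Lambda(z_0+2y)+\Lambda(z_0-2y)]\le-2\lambda\Lambda(z_0)-c\lambda$, with $c>0$. So for small $\lambda$ no minimizer has $v_+=v_-$.

At a minimizer, $u_1+v_+$ and $u_2+v_-$ are within $O(\sqrt\lambda)$ of $z_0$. Since $D_{z_0}''(z_0)>0$, the loss for fixed $u_1,u_2$ is strictly convex in $(v_+,v_-)$ on this range. The table is therefore decisive, and Proposition 1 applies to the constant path. □

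## 8 The Two Original Algorithms

We now prove Theorem 3. In both models the likelihood is at most 1, so all the moments used below are finite.

### 8.1 The Simplified Bayesian Algorithm

Identity (2) holds with $D=(d_j-d_k)\log(a_j/a_k)$. Hence the algorithm ranks exactly by in-degree, and is rank stable. The small disagreements with pSALSA reported in [3] therefore do not occur for exact posterior means.

For stability, use the coordinates $-\log h_i$ and $\log a_j$. Their prior potentials are $e^{-x}+x$ and $e^x-x$, respectively. Entry $(i,j)$ contributes $\psi(z)=\log(1+e^z)-A_{ij}z$, where $z=\log(h_ia_j)$.

Apply Lemma 5 with $g=0$ for hubs, $g=e^x$ for authorities, and $T=z$. Letting $A_{ij}$ vary over $[0,1]$, we find that one link moves $\hat a$ by at most 2 in $L_1$.

Let $S_a=\sum_ja_j$, $S_h=\sum_ih_i$ and $S=\mathbf ES_a=\|\hat a\|_1$. The first identity in (4) gives $\mathbf ES_h=S$. Integration by parts in $\log a_j$ gives

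$$1+d_j=\mathbf E\Big[a_j+\sum_i\frac{h_ia_j}{1+h_ia_j}\Big].$$

In our coordinates $S_a$ is increasing and $S_h$ is decreasing. Summing over $j$ and using the FKG inequality,

$$N+|E|\le S+\mathbf E[S_aS_h]\le S+S^2 .$$

So $S\ge\sqrt{N+|E|}-1$. A change of $k$ entries moves $\hat a$ by at most $2k$, and hence moves the normalized vector by at most $4k/S$. □

### 8.2 The Bayesian Algorithm

Let $G$ consist of two disjoint complete directed graphs, with self-links, on $\{1,\dots,n\}$ and $\{1',\dots,n'\}$. Let $G'$ be obtained by replacing the link $1'\to1'$ with $1'\to1$.

**Lemma 6** *There is $c>0$, depending only on $\mu$ and $\sigma$, such that $\hat a_{2'}(G')\le(1-c)\,\hat a_2(G')$ for all large $n$.*

**Proof:** Expectations refer to $\pi_{G'}$. Write $\Delta h_i=h_i-h_{i'}$ and $\Delta a_j=a_j-a_{j'}$.

*Step 1: a spin system.* Condition on all the unordered pairs $\{(h_i,e_i),(h_{i'},e_{i'})\}$ and $\{a_j,a_{j'}\}$. All out-degrees are equal, so the terms $A_{ij}e_i$ of the log-likelihood have a constant sum. The signs of the differences therefore have law proportional to

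$$\exp\Big(\frac12\sum_{(i,j)\ne(1,1)}\Delta h_i\,\Delta a_j+\frac12(h_1+h_{1'})\Delta a_1\Big).$$

By Griffiths' inequality, the mean sign of $\Delta a_2$ can only decrease if we delete all terms of the sum except those with $(i,j)=(2,1)$ and $(2,2)$. What is left is a chain of three spins, and so

$$\hat a_2-\hat a_{2'}\ge\mathbf E\Big[|\Delta a_2|\tanh\frac{|\Delta h_2\Delta a_2|}2\,\tanh\frac{|\Delta h_2\Delta a_1|}2\,\tanh\frac{h_1|\Delta a_1|}2\Big].$$

Given the hub parameters, the authority parameters are independent and have log-concave densities. Let $\alpha,\alpha'$ be the conditional means of $a_2,a_{2'}$, and put $m=\alpha-\alpha'$.

Up to normalization, the conditional density of $a_1$ is that of $a_2$ times $e^{h_{1'}a}$. Likewise, that of $a_{1'}$ is that of $a_{2'}$ times $e^{-h_{1'}a}$. So $\Delta a_1$ has conditional mean at least $m$. Applying Grünbaum's inequality to $\Delta a_1$ and $\Delta a_2$ gives

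$$\hat a_2-\hat a_{2'}\ge e^{-2}\,\mathbf E\Big[\mathbf 1_{m\ge0}\;m\,\tanh^2\frac{|\Delta h_2|m}2\,\tanh\frac{h_1m}2\Big].\tag{5}$$

Let $\tilde\pi$ be the posterior reweighted by $a_2/\hat a_2$, with expectation $\tilde{\mathbf E}$. Its hub marginal is reweighted by $\alpha/\hat a_2$.

The conditional densities of $a_2$ and $a_{2'}$ have ratio proportional to $\exp(a\sum_i\Delta h_i)$. Thus $\sum_i\Delta h_i\ge0$ implies $m\ge0$. In the spin system, the events $\sum_i\Delta h_i\ge0$ and $\Delta a_2\ge0$ are increasing. Each has probability at least $1/2$ when the linear term is removed, and by the FKG inequality also when it is present. By the same inequality they hold together with probability at least $1/4$, and then $a_2=\max(a_2,a_{2'})$. Hence

$$\tilde\pi(m\ge0)\ge1/4.\tag{6}$$

*Step 2: an energy bound.* Let $L$ be the negative log-likelihood, and let $Q=\sum(e_i-\mu)^2/(4\sigma^2)$, summed over all $2n$ hubs. Consider the box on which all primed parameters lie in $[0,1/n]$ and the unprimed ones satisfy

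$$a_j\in[1,2],\qquad h_i\in[2\log n,\,2\log n+1],\qquad e_i\in[-\log n,\,1-\log n].$$

It has prior mass $e^{-O(n\log^2n)}$. On it, each entry of an unprimed row contributes $O(1/n)$ to $L$, and each entry of a primed row contributes $\log2+O(1/n)$.

Also $\tilde{\mathbf E}e^{L+Q}=2^n/\mathbf E_{\rm prior}[a_2e^{-L}]$. Jensen's inequality therefore gives

$$\tilde{\mathbf E}[L+Q]\le2n^2\log2+O(n\log^2n).\tag{7}$$

Let $\ell(x)=\log(1+e^x)$, and define

$$\phi_i=\ell(-h_i\alpha-e_i)+\ell(h_i\alpha'+e_i),\qquad \phi_{i'}=\ell(h_{i'}\alpha+e_{i'})+\ell(-h_{i'}\alpha'-e_{i'}).$$

Discard the non-negative contributions of columns $1,1',2,2'$ to $L$. The reweighting does not affect the conditional laws of the other columns' parameters. By convexity of $\ell$,

$$\tilde{\mathbf E}[L\mid\text{hubs}]\ge(n-2)\sum_{i=1}^n(\phi_i+\phi_{i'}).$$

Since $\ell(x)\ge\log2+x/2$, we have $\phi_{i'}\ge2\log2+h_{i'}m/2$ and $\phi_i\ge2\log2-h_im/2$. Define the non-negative variables

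$$Z_i=\mathbf 1_{m\ge0}\Big[(n-2)\phi_i+\frac{(e_i-\mu)^2}{4\sigma^2}\Big],\qquad Z_{i'}=\mathbf 1_{m\ge0}\,(n-2)\frac{h_{i'}m}2 .$$

For either sign of $m$,

$$\sum_i(Z_i+Z_{i'})\le(n-2)\sum_i(\phi_i+\phi_{i'})+Q-2n(n-2)\log2 .$$

By (7), the right side has $\tilde\pi$-expectation $O(n\log^2n)$. Hubs $1,\dots,n$ are exchangeable under $\tilde\pi$, and so are hubs $2',\dots,n'$. Thus $\tilde{\mathbf E}[Z_1+Z_2+Z_{2'}]=O(\log^2n)$.

*Step 3: conclusion.* By (6) and Markov's inequality, there is a constant $C$ such that the event

$$\mathcal E=\{m\ge0,\ Z_1+Z_2+Z_{2'}\le C\log^2n\}$$

has $\tilde\pi$-probability at least $1/8$. This event depends only on the hub parameters.

On $\mathcal E$ we have $\phi_i=O(\log^2n/n)$ for $i=1,2$. So for large $n$,

$$h_i\alpha+e_i\ge\tfrac12\log n,\qquad h_i\alpha'+e_i\le-\tfrac12\log n .$$

Hence $h_1m$ and $h_2m$ are at least $\log n$. The bound on $Z_{2'}$ gives $h_{2'}m=o(1)$. All the hyperbolic tangents in (5) therefore tend to 1 uniformly on $\mathcal E$.

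Moreover, $h_2\alpha'\le|e_2|\le C'\log n\le C'h_2m$ for a constant $C'$, so $m\ge\alpha/(1+C')$. Substituting in (5),

$$\hat a_2-\hat a_{2'}\ge\frac{e^{-2}-o(1)}{1+C'}\,\mathbf E[\alpha\mathbf 1_{\mathcal E}]\ge\frac{e^{-2}-o(1)}{8(1+C')}\,\hat a_2 .\qquad\square$$

In $G'$, the nodes $2,\dots,n$ have equal weights, as do $2',\dots,n'$. Exchanging primed and unprimed nodes changes four entries of $G'$ and, by Lemma 6, reverses $(n-1)^2$ pairs. So the algorithm is not rank stable.

In $G$ all weights are equal. After normalization and scaling, their common value is some $x\ge N^{-1/q}$. For any $y\ge0$ and $0\le y'\le(1-c)y$ we have $|x-y|+|x-y'|\ge cx/2$, as one sees by considering $y\ge x/2$ and $y<x/2$ separately. The $d_1$ distance between the outputs on $G$ and $G'$ is thus at least $(n-1)cN^{-1/q}/2$ under every permitted scaling. So the algorithm is not stable, and Theorem 3 is proved. □

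## 9 Summary

For the link models of Definition 1, with priors of full support, rank stability forces the in-degree ranking, and stability forces additivity. A Bayesian algorithm in this class can depart from the in-degree and still have stable weights, but its ranking will not be stable. The two algorithms of [3] lie at opposite ends of this classification, which is consistent with their different behavior in experiments.

Some cases remain open. Our exact criterion for stability concerns partial graphs. On fully observed graphs we have shown that additivity is necessary, and that log-concave additivity with suitable priors is sufficient, but we have not classified the other additive models. Our general theorems also exclude disconnected or unbounded parameter sets, and models in which an authority has several parameters, such as one for each topic. Finally, all our instability results are worst-case. It would be interesting to know how far graphs arising in practice are from the balanced graphs of Section 4.
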